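# The 2/3 Throughput Guarantee of Greedy Full-duplex Probing Is Tight under Independent Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Full-duplex base station can send data to users whose channels it has measured while it probes the others. For this scheme, Qian, Wu, Zheng, Srinivasan and Shroff proposed the Marginal Gain-based Greedy (MGG) policy. They proved that it achieves 2/3 of the optimal throughput region and conjectured that it is actually close to optimal. Their example with ratio 2/3 concerns the weight of a single schedule and leaves the throughput question open.

We show that the guarantee cannot be improved. For every $\epsilon>0$, we construct a very large system whose arrivals are i.i.d. over time and independent across users, with rate vector in $2/3+\epsilon$ times the optimal region. Under MGG, its total backlog tends to infinity almost surely, from every initial state and for every non-anticipating tie-breaking rule. Each user receives either Poisson traffic or a constant number of packets plus a Bernoulli variable. When all users have Poisson traffic, we prove a weaker statement: from a suitable initial state, the queues grow for an exponentially long time with high probability.

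## I. Introduction

A multi-user MIMO base station has to learn the channel of a user before serving it. With Full-duplex radios, probing and transmission can overlap [1], [2]. The order of the probes then matters, because a user that is probed early is served for longer, and every probe interrupts the users that it interferes with.

Qian et al. [1] studied this scheduling problem when interference occurs only within user groups. Their MGG policy scans the users from the longest queue to the shortest and accepts every user whose marginal gain is non-negative. It always attains 2/3 of the maximum weight, and hence 2/3 of the optimal throughput region. The weight bound is tight. With $K$ mini-slots, MGG may probe $K/2$ users of one group, then $K/4$ users of another, and so on. This *halving schedule* delivers about $K^2/3$ packets, whereas mixing the groups delivers about $K^2/2$. In simulations MGG was nearly optimal, and the authors conjectured that this reflects its real performance.

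There is good reason to expect random traffic to help. To lose a third of the throughput, MGG has to use the halving schedule in almost every slot, with the leading group changing over time. The users of each group must therefore stay together in the sorted order, while independent arrivals pull them apart. Such noise does rescue Longest-Queue-First (LQF) scheduling on the six-cycle. Its worst-case ratio there is also 2/3, yet it is throughput optimal under independent arrivals with positive variance and mild regularity [4]. This raises the question: *Does MGG guarantee more than 2/3 of the optimal throughput region when arrivals are random and independent?*

We show that it does not. In our construction, MGG itself removes the noise. The groups take turns at the head of the schedule. The last few mini-slots give a small extra service to users that have drifted upwards, which keeps every group together and on time.

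Our contributions are the following.

- We construct systems with load arbitrarily close to 2/3 in which, from suitable initial states, MGG stays in an inefficient periodic pattern under every sequence of sufficiently small arrival perturbations (Theorem 1).
- We give independent arrival laws under which these systems diverge almost surely from every initial state, including the empty one (Theorem 2). The worst-case efficiency ratio of MGG under independent arrivals is therefore exactly 2/3, and the conjecture of [1] fails as a worst-case statement.
- For purely Poisson traffic at the same load, we show that queues of size $O(K^2)$ can grow to size exponential in $K$ with high probability (Proposition 1). We do not prove instability in this case.

Section II reviews earlier work and Section III states the model. Section IV builds the instance, Section V analyzes MGG on it, and Section VI concludes. The lemmas are proved in the appendices.

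## II. Related Work

Du, Tadrous and Sabharwal [2] analyzed the spectral efficiency of beamforming with Full-duplex training. The queueing model, the MGG policy and the 2/3 guarantee are due to Qian et al. [1]. The halving schedule comes from their Proposition 1. We know of no later work that determines the throughput efficiency of MGG.

Greedy scheduling on conflict graphs has been studied extensively. Joo, Lin and Shroff [5] showed that the efficiency ratio of LQF equals the local pooling factor. Their tightness argument feeds inefficient schedules back into the network as traffic, so the arrivals are coordinated across links. Dimakis and Walrand [4] showed that independent noise can separate the longest queues and restore stability, and Li, Boyaci and Xia [6] extended this analysis. Bramson, D'Auria and Walton [7] gave subcritical networks that are transient under MaxWeight or LQF. Their examples route packets between queues.

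Our system is single-hop and its arrivals are independent, so all coordination has to come from the scheduler. The counting argument in Theorem 1 is similar in spirit to the analysis of greedy cup-emptying games, which goes back to Dietz and Sleator [8].

## III. System Model

We use the model of [1].

### A. Channel Model and User Groups

There are $N$ users, partitioned into groups. A *singleton* is a user that forms a group by itself. Each slot has $K$ mini-slots. A schedule $(u_1,\dots,u_K)$ lists the user probed in each mini-slot. Its entries are distinct users or the idle symbol $0$, which belongs to no group. User $u_i$ receives service

$$R_{u_i}=\big|\{j>i:\ u_j\text{ is not in the group of }u_i\}\big|,$$

and users that are not probed receive none.

### B. Traffic Model

Let $A_u[t]$ be the number of packets that arrive for user $u$ in slot $t$. The queues satisfy

$$Q_u[t+1]=\max\{Q_u[t]+A_u[t]-R_u[t],\,0\}.$$

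We call the arrivals *independent* if all the variables $A_u[t]$ are mutually independent, with laws that depend only on $u$ and have finite, positive variance. We write $\lambda_u=\mathbb E A_u[t]$.

Let $\Lambda$ be the set of non-negative vectors dominated by a convex combination of service vectors. Up to its boundary, $\Lambda$ is the optimal throughput region, and MaxWeight stabilizes its interior [3]. Stability, as defined in [1], requires some finite set of states to be reached almost surely from every state. A system whose backlog tends to infinity is thus unstable.

### C. Scheduling Policy

In slot $t$, MGG scans the users in non-increasing order of $Q_u[t]$. Suppose it reaches user $u$ when the first free mini-slot is $j$. It accepts $u$ into that mini-slot if and only if

$$Q_u(K-j)\ \ge \sum_{v\text{ already accepted from the group of }u}Q_v. \tag{1}$$

The scan stops when the mini-slots or the users run out. A singleton is accepted whenever it is reached. Ties may be broken by any non-anticipating rule, which may be randomized and may depend on the past.

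**Definition 1** (*Efficiency ratio*). Let $\gamma^*$ be the supremum of all $\gamma$ such that MGG is stable in every system with independent arrivals and $\boldsymbol\lambda$ in the interior of $\gamma\Lambda$.

Theorem 3 of [1] shows that MGG always attains at least 2/3 of the maximum of $\sum_uQ_uR_u$, and hence that $\gamma^*\ge 2/3$.

## IV. A Hard Instance for the Greedy Policy

We first design a periodic trajectory without noise. We then turn it into a queueing system and compute its load.

### A. Periodic Templates

**Definition 2** (*Stack*). A stack is a list of positions $p=1,\dots,J$, each with a positive integer *size* $m_p$ and a rational *level* $\ell_p$. The *service* of position $p$ is $s_p=1+\sum_{p'<p}m_{p'}$, and the *length* of the stack is $\kappa=1+\sum_pm_p$. With $\ell_0=0$, we require

$$\ell_p-\ell_{p-1}>6\quad\text{and}\quad m_p\le s_p\qquad\text{for all }p. \tag{2}$$

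A stack describes a schedule in scaled units. One group occupies each position, and the groups are probed from the highest level to the lowest. After position $p$ there remain $s_p$ units of mini-slots, and one unit remains at the end.

**Definition 3** (*Orbit and template*). An orbit of size $m$ and rational rate $a>0$ is a periodic sequence $x(t)$ with $x(0)=0$ such that, for each $t$, one of the following holds:

- $x(t)\le0$ and $x(t+1)=x(t)+a$;
- $x(t)=\ell_p$ for a position with $m_p=m$, and $x(t+1)=x(t)+a-s_p$.

In the second case the orbit *visits* $p$. A template is a stack with a finite set of orbits such that each position is visited by exactly one orbit, exactly once per period.

An orbit describes the queue length of a group relative to a common baseline. Noise will be corrected when the orbit passes through $0$.

**Lemma 1.** *For every sufficiently large $n$, there is a template in which every orbit has rate $O(n)$, and*

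$$\kappa=2^n+O(n),\qquad \sum_pm_ps_p=\frac{4^n}{3}+O(n2^n).$$

*Proof.* See Appendix A. ∎

**Remark 1.** The difficulty lies at the end of the schedule. The last group receives only one unit of service, and the corrections can be just as large. An orbit that visits only this position would have level at most $1/2$, far below the margin in (2). We obtain the margin by also sending the smallest groups to the head of the schedule twice per period.

### B. Users and Traffic

Fix a template from Lemma 1. Let $P_{\max}$ be its largest period, and let $c$ be the sum, over its orbits, of period times size. Note that $c\ge\kappa-1$. Put

$$z=P_{\max}(64c+72),\qquad W=32(2c+z+1)+z.$$

Let $\tau$ be a positive multiple of $4W(c+z)$ and of the denominators of all rates and orbit values. Define the integers

$$K=\kappa\tau,\qquad \rho=\frac{\tau}{c+z},\qquad \sigma=\frac{\tau}{W}.$$

Both $\rho$ and $\sigma$ are at least 4. There are three kinds of users.

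1. *Cycling users.* An orbit $x$ of size $m$, rate $a$ and period $P$ gives $P$ groups of $m\tau$ users each. For a user $u$ in the $k$-th of these groups, put $a_u=\tau a$ and $x_u(t)=\tau x(t+k)$. There are $c\tau$ cycling users. At every time, each position is occupied by exactly one cycling group.
2. *Pool users.* These are $z\tau\ge K$ singletons, with $a_u=0$ and $x_u\equiv0$.
3. *Auxiliary users.* Each cycling group has a separate *twin* group of the same size. There are also $\tau$ singletons called *fillers*. All these users have $x_u\equiv0$. Their only purpose is to make the periodic pattern reachable.

Thus $N=(2c+z+1)\tau$. Cycling and pool users are called *main* users. Their arrivals are

$$A_u[t]=a_u+\rho+\xi_u[t],\qquad \xi_u[t]\in\{0,1,\dots,\sigma\}. \tag{3}$$

### C. Offered Load

**Lemma 2.** *Suppose that $a_u+\rho\le\lambda_u\le a_u+\rho+\sigma$ for every main user and $0\le\lambda_u\le1$ for every auxiliary user. Then*

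$$\boldsymbol\lambda\in\big(2/3+O(n2^{-n})\big)\Lambda,$$

*with an absolute implied constant. The same holds if the auxiliary users are deleted.*

*Proof.* See Appendix B. ∎

## V. Throughput of the Greedy Policy

### A. Performance under Bounded Perturbations

Let $d_u[t]=Q_u[t]-x_u(t)$ be the queue length with its periodic part removed.

**Definition 4** (*Aligned state*). The state at time $t$ is aligned at height $H$, where $H\ge5K^2+8\tau$, if $d_u[t]\le H$ for every user and $d_u[t]\ge H-3\tau$ for every main user.

**Theorem 1.** *In the system of Section IV, suppose that the state at time $t_0$ is aligned at height $H$ and that auxiliary users receive no packets from then on. For every arrival sequence of the form (3) and every resolution of ties, each main user satisfies*

$$d_u[t]\ \ge\ H-8\tau+\frac{\rho}{2}(t-t_0)\qquad\text{for all }t\ge t_0. \tag{4}$$

*Proof.* We first describe one slot. Call slot $t$ *regular* if, for some $D\ge5K^2+5\tau$, every user has $d_u[t]\le D$ and every main user has $d_u[t]\ge D-5\tau$. Slot $t_0$ is regular. We call the last $\tau$ mini-slots of a slot its *tail*.

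**Lemma 3.** *In a regular slot, the first $K-\tau$ mini-slots go to the users with $x_u(t)>0$, and each user at position $p$ receives service exactly $\tau s_p$. The next $\tau/4$ users in the sorted order are all accepted, and each receives service at least $\tau/4$.*

*Proof.* See Appendix C. ∎

Call these $\tau/4$ users the *leaders* of the slot. Let $r_u[t]$ be the service of $u$ if it is probed in the tail, and $0$ otherwise. Then $r_u[t]<\tau$ and $\sum_ur_u[t]<\tau^2/2$. The pool contains at least $K$ singletons, so every user reached in a regular slot has queue length at least $D-5\tau>K$. No served queue is emptied, and Definition 3 gives

$$d_u[t+1]=\begin{cases}d_u[t]+\rho+\xi_u[t]-r_u[t],&u\text{ main},\\ d_u[t]-r_u[t],&u\text{ auxiliary}.\end{cases} \tag{5}$$

Put $y_u[t]=d_u[t]-\rho(t-t_0)$. We will use the following observation:

$$\text{if }x_v(t)\le0=x_u(t)\text{ and }v\text{ precedes }u\text{ in the sorted order, then }y_v[t]\ge y_u[t]. \tag{6}$$

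Indeed, $d_v\ge Q_v\ge Q_u=d_u$.

We divide time into rounds. A round starts at a time $t_1$ with a number $\theta$ such that

$$y_u[t_1]\le\theta\ \text{ for all users},\qquad y_u[t_1]\ge\theta-3\tau\ \text{ for main users}. \tag{7}$$

The first round has $t_1=t_0$ and $\theta=H$. During the round, the *excess* of user $u$ is

$$b_u[t]=y_u[t]-(\theta-2\tau)-\sigma(t-t_1),$$

and $u$ is *high* if its excess is positive. The round ends at the first time $t_2>t_1$ at which no user is high.

The rest of the proof has three parts, which together form an induction on $t$. Parts 1 and 2 bound the state at time $t$ using only the regularity of earlier slots. Part 3 deduces that slot $t$ is regular.

**Part 1: A round lasts at most $W$ slots.** By (5) and (7),

$$b_u[t_1]\le2\tau,\qquad b_u[t+1]\le b_u[t]-r_u[t].$$

Hence the set of high users only shrinks. Moreover, a user that has been a leader eight times in the round is no longer high.

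Call a slot *busy* if all its leaders are high. By (6), in a slot that is not busy, every high user with $x_u(t)=0$ is a leader.

The *first stage* of the round consists of the slots in which at least $\tau$ pool users are high. These slots form an initial segment of the round, and all of them are busy. Their number is therefore at most

$$\frac{8N}{\tau/4}=32(2c+z+1).$$

The remaining slots form the *second stage*. When it begins, at most $(2c+2)\tau$ users are high, so it contains at most $64c+64$ busy slots. In any $z$ consecutive slots, each user has $x_u(t)=0$ at least $64c+72$ times. A user that stayed high through $z$ slots of the second stage would thus have been a leader eight times, which is impossible. The second stage lasts at most $z$ slots, and the round lasts at most $W$.

**Part 2: The next round satisfies (7).** By Part 1, every user has $y_u\le\theta+\sigma W=\theta+\tau$ throughout the round. No user is high at time $t_2$, so

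$$y_u[t_2]\le\theta-2\tau+\sigma W=\theta-\tau.$$

For the lower bound, recall that the value $y_u$ of a main user falls only when it is served in the tail, and then by less than $\tau$.

In the first stage, the scan stops no later than at the $\tau$-th high pool user. By (6), every user served in the tail is high, and so has $y_u>\theta-2\tau$ before service. All main users therefore keep $y_u\ge\theta-3\tau$ through this stage.

Before any slot of the second stage, at most $(z-1)\tau$ pool users have been served in that stage. At least $\tau$ pool users thus still have $y_u\ge\theta-3\tau$, and the scan stops no later than at the last of them. By (6), every user served in the tail has $y_u\ge\theta-3\tau$ before service. Consequently, at all times from $t_1$ to $t_2$,

$$y_u\le\theta+\tau\ \text{ for all users},\qquad y_u\ge\theta-4\tau\ \text{ for main users}. \tag{8}$$

Together with $y_u[t_2]\le\theta-\tau$, this gives (7) at time $t_2$, with $\theta-\tau$ in place of $\theta$.

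**Part 3: The queues grow.** There are $(c+z)\tau$ main users. By (5), their average value of $d_u$ increases in each regular slot by at least

$$\rho-\frac{\tau^2/2}{(c+z)\tau}=\frac\rho2.$$

Put $D=\theta+\tau+\rho(t-t_0)$. By (8), every user has $d_u[t]\le D$ and every main user has $d_u[t]\ge D-5\tau$. Since $D$ is at least the average,

$$D\ \ge\ H-3\tau+\frac\rho2(t-t_0)\ \ge\ 5K^2+5\tau.$$

Hence slot $t$ is regular and (4) holds. ∎

### B. Performance under Independent Arrivals

We now remove the assumption on the initial state.

**Theorem 2.** *Let $\epsilon>0$, and take the system of Section IV with $n$ sufficiently large. Let the arrivals be independent, with the following laws.*

- *Main users follow (3), where $\xi_u[t]$ has any law on $\{0,\dots,\sigma\}$ that gives positive probability to both $0$ and $1$, for example Bernoulli$(1/2)$.*
- *Auxiliary users have Poisson arrivals with any means in $(0,1]$.*

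*Then $\boldsymbol\lambda\in(2/3+\epsilon)\Lambda$. Under MGG, for every initial state and every non-anticipating tie-breaking rule, $\sum_uQ_u[t]\to\infty$ almost surely.*

*Proof.* The claim about $\boldsymbol\lambda$ follows from Lemma 2. We first prove divergence with positive probability and then raise the probability to one.

**Part 1.** The auxiliary users can steer the system into an aligned state.

**Lemma 4.** *Under these arrival laws, the system reaches an aligned state with probability at least a positive number that depends on the initial state but not on the tie-breaking rule.*

*Proof.* See Appendix D. ∎

Suppose that the state at time $t_0$ is aligned at height $H$. Let $F$ be the event that, for every $k\ge1$, each auxiliary user receives at most

$$\max\{0,\ \rho k/2-9\tau\}$$

packets in slots $t_0,\dots,t_0+k-1$.

This event has a fixed positive probability. The auxiliary rates are less than $\rho/2$. By the strong law of large numbers, there is a constant $C$ such that, with positive probability, all their $k$-slot totals are at most $C+\rho k/2$ for every $k$. It suffices to precede such a sequence by $k_0$ slots without auxiliary arrivals, where $\rho k_0/2\ge C+9\tau$.

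On $F$, compare the system with a copy in which the auxiliary arrivals from slot $t_0$ on are deleted. Suppose that both have used the same schedules before slot $t$. Their main queues then agree, and by Theorem 1 every pool queue is at least $H-8\tau+\rho(t-t_0)/2$.

An auxiliary user that has received no packet since $t_0$ has the same queue in both systems. Any other auxiliary user has queue length at most $H-9\tau+\rho(t-t_0)/2$ in both. It lies strictly below the whole pool, so neither scan reaches it. The schedule of the real system is therefore also an MGG schedule for the copy. By induction, (4) holds in the real system for all $t\ge t_0$.

**Part 2.** Let $E$ be the event that the total backlog tends to infinity, and fix an integer $M$. Only finitely many states have backlog at most $M$. Part 1 can be restarted at any time. Hence, whenever the system is in one of these states, the conditional probability of $E$ given the past is at least some $\pi_M>0$.

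By Lévy's zero-one law, this conditional probability tends to $0$ almost surely on the complement of $E$. On that complement, the backlog is therefore almost surely at most $M$ only finitely often, for every $M$. But this says that $E$ occurs. So the complement has probability zero. ∎

**Corollary 1.** *The efficiency ratio of MGG under independent arrivals is $\gamma^*=2/3$.*

*Proof.* Combine Theorem 2 with Theorem 3 of [1]. ∎

**Remark 2.** The means of the $\xi_u$ can be chosen separately in $(0,\sigma)$, and the auxiliary means in $(0,1)$. The rate vectors covered by Theorem 2 thus contain an open box, so the instability does not depend on exact relations among the rates.

### C. Performance under Purely Poisson Arrivals

Poisson arrivals eventually violate (3), so Theorem 1 gives growth only over a finite horizon. That horizon is exponentially long.

**Proposition 1.** *For every $\epsilon>0$, there are $\beta>0$ and systems with arbitrarily large $K$, with $N=O(K)$ users, and with independent Poisson arrivals of rate $\boldsymbol\lambda\in(2/3+\epsilon)\Lambda$, for which the following holds. From some initial state with all queues $O(K^2)$, every queue under MGG exceeds $e^{\beta K}$ at time $\lceil e^{\beta K}\rceil$, with probability at least $1-e^{-\beta K}$. The implied constants depend on $\epsilon$.*

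*Proof.* Fix a large $n$, delete the auxiliary users, and let $\tau$ grow. Theorem 1 still applies, because auxiliary users with empty queues are never reached. Give user $u$ Poisson arrivals of mean $a_u+\rho+\sigma/2$. Lemma 2 bounds the load.

All means are $O(K)$ and $\sigma=\Theta(K)$. By the Chernoff bound, there is $\beta>0$ such that, for large $K$, a given arrival violates (3) with probability at most $e^{-3\beta K}$. By a union bound, no violation occurs in the first $\lceil e^{\beta K}\rceil$ slots, except with probability at most $e^{-\beta K}$.

Start from $Q_u[0]=5K^2+8\tau+x_u(0)$. Since $x_u(t)>-K$ and $\rho\ge4$, the claim follows from (4). ∎

## VI. Conclusion

We have shown that the worst-case throughput efficiency of MGG is exactly 2/3, even when arrivals are random and independent across users and slots. Neither an empty initial state nor randomized tie-breaking prevents the loss.

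Our systems are very large, have many groups, and give the main users nearly constant traffic. They are therefore consistent with the good performance observed in the small simulations of [1]. The efficiency ratio remains open for a fixed number of groups, and when every user has Poisson traffic or the batch traffic used in those simulations.

## Appendix A: Proof of Lemma 1

**Simple positions.** Suppose that a position has service $s$, and let $h>1$ satisfy $h^2\le s$. Put $P=\lceil s/h\rceil\ge2$ and give the position the level $a=s/P$. Then

$$h\ \ge\ a\ >\ \frac{sh}{s+h}=h-\frac{h^2}{s+h}\ >\ h-1.$$

The sequence that goes from $0$ to $a$, then to $2a-s=(2-P)a$, and then up to $0$ in steps of $a$, is an orbit of rate $a$. It visits only this position, once per period. We call such a position *simple with target $h$*.

**Lower part of the stack.** Start with $n$ positions of sizes $2^i$, for $i=0,\dots,n-1$. The position of size $2^i$ has service $2^i$. Put $h_i=50+7i$.

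For $i\ge15$ we have $h_i^2\le2^i$, and we make the position simple with target $h_i$. For $i\le14$ we give it the level $h_i$ exactly. Condition (2) holds so far. The first fifteen positions still need orbits.

**Upper part of the stack.** For $0\le i\le14$, put

$$\delta_i=h_i-2^i,\qquad \alpha_i=7n+2^{16}(i+1).$$

We have $\delta_i\ge28$ for $i\le6$, $\delta_i\le-29$ for $7\le i\le14$, and $|\delta_i|<2^{14}$ in all cases. The thirty numbers $\alpha_i$ and $\alpha_i+\delta_i$ are therefore at least 28 apart, and all exceed $7n+2^{15}$.

Process these numbers in increasing order. For a number $h\in\{\alpha_i,\alpha_i+\delta_i\}$, append two positions:

1. a simple position with target $h-7$ and size $\mu\in\{1,\dots,\alpha_i\}$;
2. a position with level $h$ and size $2^i$.

The choice of $\mu$ lets us give the service of the second position any residue modulo $\alpha_i$. Write $S_i$ and $S_i'$ for the services at levels $\alpha_i$ and $\alpha_i+\delta_i$, respectively. We choose

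$$S_i\equiv-h_i,\qquad S_i'\equiv\delta_i\pmod{\alpha_i}. \tag{9}$$

The sixty new positions have sizes and levels $O(n)$, and services at least $2^n$. For large $n$, the simple positions are therefore well defined and (2) holds.

**The remaining orbits.** Fix $i\le14$, and consider the sequence of size $2^i$ and rate $\alpha_i$ that starts at $0$.

It first visits level $\alpha_i$ and moves to $2\alpha_i-S_i$. For large $n$ this value is negative, and by (9) it is congruent to $h_i$ modulo $\alpha_i$. Since $0<h_i<\alpha_i$, the next positive value is exactly $h_i$.

There the sequence receives service $2^i$ and moves to $h_i+\alpha_i-2^i=\alpha_i+\delta_i$. It then moves to $2\alpha_i+\delta_i-S_i'$, which is a negative multiple of $\alpha_i$, and so it returns to $0$. This is an orbit that visits each of its three positions once per period.

Every position is now visited exactly once, and all rates are $O(n)$. The lower part contributes $2^n-1$ to $\sum_pm_p$ and $(4^n-1)/3$ to $\sum_pm_ps_p$. The upper part contributes $O(n)$ and $O(n2^n)$, respectively. ∎

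## Appendix B: Proof of Lemma 2

For an orbit of rate $a$ and period $P$, periodicity shows that $Pa$ equals the sum of the services of the positions visited. Hence the main users satisfy

$$\sum_ua_u=\tau^2\sum_pm_ps_p.$$

The terms $\rho$, the perturbations, and the auxiliary users each add at most $\tau^2$ to the total rate. By Lemma 1,

$$S:=\sum_u\lambda_u=\Big(\frac13+O(n2^{-n})\Big)K^2,\qquad \eta:=\frac{K\max_u\lambda_u}{S}=O(n2^{-n}).$$

Draw users $U_1,\dots,U_K$ independently, choosing $u$ with probability $\lambda_u/S$. Probe $U_i$ in mini-slot $i$, unless it was drawn earlier, in which case the mini-slot is idle.

Fix $i<j$. User $u$ receives a packet in mini-slot $j$ if it is first drawn at step $i$ and $U_j$ lies outside its group. Every group has at most $K$ users, so this event has probability at least $(1-\eta)^2\lambda_u/S$. For fixed $j$, the events for different $i$ are disjoint. Therefore

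$$\mathbb E R_u\ \ge\ \binom K2(1-\eta)^2\,\frac{\lambda_u}{S}.$$

It follows that $\boldsymbol\lambda\in\gamma\Lambda$ with

$$\gamma=\frac{S}{\binom K2(1-\eta)^2}=\frac23+O(n2^{-n}).$$

The argument is unchanged if the auxiliary users are absent. ∎

## Appendix C: Proof of Lemma 3

Users at position $p$ have queue lengths in $[D+\tau\ell_p-5\tau,\ D+\tau\ell_p]$. Users with $x_u(t)\le0$ have queue length at most $D$. By (2), the sorted order begins with the groups on the stack, one whole group after another, from the highest position to the lowest.

The pool contains at least $K$ singletons, so every user reached has $Q_u\ge D-5\tau\ge5K^2$. The queues of two reached users of the same group differ by at most $5\tau$. For a group on the stack this follows from the interval above. For any other group, both queues lie in $[D-5\tau,D]$.

Suppose that $u$ is considered for mini-slot $j$ after $i-1$ users of its group have been accepted. Rule (1) has two consequences.

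- **(a)** If $K-j\ge i$, then $u$ is accepted, because $iQ_u\ge(i-1)(Q_u+5\tau)$.
- **(b)** If $u$ is accepted, then $K-j\ge i-1$, because the earlier queues are at least $Q_u>0$.

We now go down the stack. When the scan arrives at position $p$, there are $\tau(s_p+m_p)$ free mini-slots. The $i$-th user of this group has $K-j\ge\tau s_p\ge\tau m_p\ge i$, so the whole group is accepted by (a). Each of its users is served in exactly the $\tau s_p$ mini-slots that follow the group. After position 1, there remain $\tau$ mini-slots.

Consider the $k$-th of the remaining users, where $k\le\tau/4$. By induction on $k$, it has $K-j=\tau-k\ge k\ge i$, so it is accepted by (a).

Finally, suppose that a group has $i$ users in the tail. Applying (b) to the last of them gives $i-1\le\tau-i$. Since $\tau$ is even, $i\le\tau/2$. The $k$-th user of the tail therefore receives service at least $\tau-k-\tau/2\ge\tau/4$. ∎

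## Appendix D: Proof of Lemma 4

We prescribe a finite sequence of arrivals that leads to an aligned state. The twins run the periodic pattern while the main users rise from below, and each cycling group replaces its twin when it reaches the baseline. The prescribed arrivals in a slot may depend on its schedule, since the schedule is chosen first.

**Choosing the replacement times.** In slot 0, let every main user have $\xi_u[0]=0$. Together with the first schedule, this determines the main queues at time 1. Take a large integer $L$ and put $B(t)=L+\rho t$.

Suppose that a main user $u$ is not served in slots $1,\dots,T-1$. Then $Q_u[t]-B(t)$ is non-decreasing for $1\le t\le T$. Choices $\xi_u[t]\in\{0,1\}$ can produce $Q_u[T]=B(T)$ whenever

$$(T-1)a_u\ \le\ B(1)-Q_u[1]\ \le\ (T-1)(a_u+1). \tag{10}$$

All users of a cycling group $G$ share the same $a_u>0$ and the same sequence $x_u=x_G$. The values of $T$ that satisfy (10) for all $u\in G$ form an interval whose length tends to infinity with $L$. For large $L$, we can choose an integer $T_G$ in this interval with $x_G(T_G)=0$.

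For a pool user, (10) holds for all large $T$. Choose $T^*\ge\max_GT_G$ that satisfies it for every pool user.

**The prescribed trajectory.** For $1\le t\le T^*$, we maintain the following.

1. Each pool queue stays at most $B(t)$ and equals $B(T^*)$ at time $T^*$.
2. The queues of a cycling group $G$ stay at most $B(t)$ before time $T_G$. From then on they equal $B(t)+x_G(t)$.
3. The queues of the twin of $G$ equal $B(t)+x_G(t)$ up to time $T_G$. From then on they stay at $B(T_G)$.
4. Each filler queue equals $B(t)+1$.

For large $L$, the auxiliary queues can be brought to their values at time 1 by Poisson arrivals in slot 0.

Suppose that these conditions hold at a time $t<T^*$. Each position $p$ is then occupied by exactly one group, cycling or twin, whose queues all equal $B(t)+\tau\ell_p$. The fillers come next in the sorted order, and all other queues are at most $B(t)$.

Because queues within each of these groups are equal and $m_p\le s_p$, rule (1) accepts the groups in full and gives them service $\tau s_p$. The fillers take the tail, and nobody else is served. The conditions therefore hold at time $t+1$ under the following arrivals:

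- main users that are still rising receive the arrivals chosen in (10);
- users that are following $B(t)+x_G(t)$ receive $a_u+\rho$ packets, where $u\in G$;
- twins that have been replaced receive nothing;
- each filler receives $\rho$ plus its service.

At time $T^*$, every main user has $d_u=B(T^*)$, and every auxiliary user has $d_u\le B(T^*)+1$. For large $L$, this state is aligned at height $B(T^*)+1$.

Every prescribed arrival has positive probability. There are finitely many possible schedules in each slot, and $L$ and $T^*$ depend only on the initial state and the first schedule. The probability of following the prescription is thus bounded below by a positive number that does not depend on the tie-breaking rule. ∎
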